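# THE PAIRS OF CONES OVER WHICH CONSISTENT COMPLEMENTARITY PROBLEMS ARE SOLVABLE

Claude

*Autonomous unpublished manuscript*

ABSTRACT—For closed convex cones $P$ and $Q$, not assumed polar to each other, we ask when every consistent complementarity problem with a positive semidefinite matrix has a solution. In $\mathbb R^n$ this happens for exactly four types of pairs. In $\mathbb C^n$ the same list is complete, apart from pairs $(P,P^*)$ in which $P$ has infinitely many facets. Such exceptional pairs exist for every $n\ge2$.

The pairs are also determined for positive definite matrices, real or complex, and for real symmetric positive semidefinite matrices.

## 1. Introduction.

Let $V$ be $\mathbb R^n$ or $\mathbb C^n$, with matrices real or complex accordingly, and put $\langle x,y\rangle=\operatorname{Re}y^Hx$. Subspaces, dimensions and orthogonality refer to the real structure of $V$, unless they are called complex. For a convex cone $S\subset V$, the *polar* and the *lineality space* are

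$$S^*=\{y:\ \langle x,y\rangle\ge0\text{ for all }x\in S\},\qquad \operatorname{lin}S=S\cap(-S).$$

A *facet* of $S$ is a face of dimension $\dim S-1$. A matrix $M$, Hermitian or not, is *positive semidefinite* (PSD) if $\langle z,Mz\rangle\ge0$ for all $z$. It is *positive definite* (PD) if the inequality is strict for $z\ne0$.

Berman [1] posed the following problem for two independent convex cones $P$ and $Q$. We take them to be closed throughout.

*Complementarity problem over $(P,Q)$.* Given $M$ and $q$, find $z$ with

$$z\in P,\qquad q+Mz\in Q \tag{1}$$

and

$$\varphi(z):=\langle z,q+Mz\rangle=0.$$

A point satisfying (1) is *feasible*, and the problem is *consistent* if there is one. Call $(P,Q)$ *admissible* for a class of matrices if every consistent problem with $M$ in that class has a solution.

Cottle [2] proved that $(\mathbb R^n_+,\mathbb R^n_+)$ is admissible for PSD matrices, and McCallum [6] obtained a complex version. Berman [1, Theorem 7] and Mond [8] proved it whenever $P$ is polyhedral and $Q=P^*$. Our purpose is to find the other pairs for which this theorem is true. Consider four types:

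(a) $P\perp Q$.

(b) $P^*\perp Q^*$; equivalently, some subspace lies between $Q^*$ and $P$.

(c) $Q=P^*$ and $P$ is polyhedral.

(d) $Q=-P^*$ and $\dim P-\dim\operatorname{lin}P\le2$.

The main result, Theorem 7, is that in $\mathbb R^n$ these are exactly the pairs admissible for PSD matrices. The same holds in $\mathbb C^n$ when $P$ has finitely many facets. With no assumption on facets, they are exactly the pairs in $\mathbb C^n$ for which both $(P,Q)$ and $(Q,P)$ are admissible.

The closest earlier result is due to Gowda and Seidman [3]. They assume $Q=P^*$ in real space, and show that only the polyhedral cones are admissible for copositive plus matrices. The case $V=\mathbb R^n$, $Q=P^*$ of Theorem 7 should be regarded as theirs. Soltan [12] characterizes mutually polar cones by the existence and uniqueness of orthogonal decompositions, which corresponds to $M=I$. He observes that existence alone does not suffice. Németh and Németh [10] fix the matrix and vary a simplicial cone. Here neither polarity nor uniqueness is assumed.

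Section 2 shows that an admissible pair satisfies $Q\subset-P^*$ or $Q^*\subset P$. These cases are studied in Sections 3 and 4. Section 5 treats polar pairs in complex space, where a non-polyhedral cone can be admissible. The classifications are assembled in Section 6.

We use the following facts, in which $C$ is a closed convex cone.

(F1) If $C$ is polyhedral, then $(C,C^*)$ is admissible for PSD matrices [1].

(F2) If $M$ is PD, then every problem over $(C,C^*)$ has a solution [4].

(F3) Every vector can be written as $z-y$ with $z\in C$, $y\in C^*$ and $z\perp y$ [9].

(F4) If $M$ is PSD and $\langle s,Ms\rangle=0$, then $M^Hs=-Ms$. Consequently $\varphi(z+ts)=\varphi(z)+t\langle q,s\rangle$ for real $t$.

Standard facts on convex sets can be found in [11].

## 2. The relative position of the cones.

Several test matrices will come from a simple interpolation.

LEMMA 1. *Let $u\neq0$. If $\langle u,v\rangle=0$, there is a skew-Hermitian $M$ with $Mu=v$. If $\langle u,v\rangle>0$, there is a PD matrix $M$ with $Mu=v$, which may be taken symmetric when $V=\mathbb R^n$.*

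**Proof.** Assume $|u|=1$ and put $t=\langle u,v\rangle$. If $t=0$, take $M=vu^H-uv^H-(u^Hv)uu^H$. If $t>0$, add $tI$ to a skew-Hermitian matrix sending $u$ to $v-tu$. In the real case one may take $t^{-1}vv^T+I-uu^T$ instead. □

THEOREM 1. (i) *Let $(P,Q)$ be admissible for PD matrices, for skew-Hermitian matrices, or (when $V=\mathbb R^n$) for symmetric PD matrices. Then $Q^*\subset P$ or $Q\subset-P^*$.*

(ii) *A pair admissible for skew-Hermitian matrices satisfies* (a), (b), *$Q=P^*$ or $Q=-P^*$.*

**Proof.** (i) If both inclusions fail, there are $a\in P^*$, $b\in Q^*$, $x\in P$ and $y\in Q$ with

$$\langle a,b\rangle<0<\langle x,y\rangle.$$

For $t\ge0$ put $u=tx-b$ and $v=ty-a$. Then $u\ne0$, because $\langle a,u\rangle>0$. The number $\langle u,v\rangle$ is negative at $t=0$ and positive for large $t$. By Lemma 1, for a suitable $t>0$ the given class contains a matrix with $Mu=v$.

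Put $q=a-Mb$. Since $q+M(tx)=ty$, the problem is consistent. If $z$ is feasible and $w=q+Mz$, then $w-a=M(z-b)$, and so

$$\langle z,w\rangle=\langle z-b,M(z-b)\rangle+\langle z,a\rangle+\langle b,w\rangle-\langle a,b\rangle>0.$$

Thus there is no solution.

(ii) Replacing $(M,q)$ by $(-M,-q)$ shows that $(P,-Q)$ is also admissible. Part (i) gives two alternatives:

$$P^*\subset Q\ \text{ or }\ Q\subset-P^*;\qquad\quad -P^*\subset Q\ \text{ or }\ Q\subset P^*.$$

If $Q$ contains both $P^*$ and $-P^*$, we have (b). If it is contained in both, we have (a). The other two combinations give $Q=\pm P^*$. □

## 3. Pairs with $Q\subset-P^*$.

In this section $Q\subset-P^*$, and $P$ is not orthogonal to $Q$. Put

$$Q'=-Q,\quad L=\operatorname{lin}P,\quad N=\operatorname{lin}Q,\quad E=(L+N)^\perp,\quad d=\dim E.$$

Then $L\perp Q'$ and $N\perp P$. Hence $P=K+L$ and $Q'=J+N$, where $K=P\cap E$ and $J=Q'\cap E$ are nonzero pointed closed cones. Polars of cones in $E$ are taken in $E$. Thus $J\subset K^*$, with equality exactly when $Q=-P^*$. With $p=-q$, the problem reads

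$$z\in P,\qquad r\in Q',\qquad r+Mz=p,\qquad\langle z,r\rangle=0. \tag{2}$$

THEOREM 2. *If $d\ge3$, the pair is not admissible for PD matrices. In $\mathbb R^n$ it is not even admissible for symmetric PD matrices.*

**Proof.** Replacing $M$ by $M^{-1}$ in (2) shows that admissibility for PD matrices is symmetric in $P$ and $Q'$. If $V=\mathbb C^n$ and $d=3$, then $E$ is not a complex subspace, so $iE$ is not orthogonal to both $L$ and $N$. By the symmetry we may then assume that

$$E_0=\{c\in E:\ ic\perp L\}$$

is a proper subspace of $E$. In all other cases put $E_0=\{0\}$.

*Choice of two exposed rays.* Let $G\subset E$ be a pointed closed convex cone, and let $g\in G^*$ not be orthogonal to $G$. On $\operatorname{int}G^*$ define the finite concave function

$$\tau(c)=\min\{\langle c,x\rangle:\ x\in G,\ \langle g,x\rangle=1\}.$$

Every minimizer is a supergradient of $\tau$, so the minimizer is unique for almost every $c$. For such $c$, the vector $c-\tau(c)g$ lies in $G^*$ and vanishes on $G$ exactly along the ray through the minimizer.

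Apply this to $J$, with $g\in K$ not orthogonal to $J$. We obtain $y\in J$, not orthogonal to $K$, and $b\in J^*$ with $J\cap b^\perp=\mathbb R_+y$. We may assume that $-b\notin K$. This is automatic if $J$ is not a ray, since $b$ is then positive somewhere on $J$. If $J$ is a ray, then $b$ may be any nonzero vector of $E\cap y^\perp$, and we choose its sign.

The open set $\{c\in\operatorname{int}K^*:\langle c,b\rangle>0\}$ is therefore nonempty. Apply the construction to $K$, with $g=y$ and with $c\notin E_0$ in this set. We obtain $x\in K$ and $a=c-\tau(c)y\in K^*$ such that

$$K\cap a^\perp=\mathbb R_+x,\qquad J\cap b^\perp=\mathbb R_+y,\qquad\langle x,y\rangle>0,\qquad\langle a,b\rangle>0.$$

Put $U=\mathbb Rx+L$ and $W=\mathbb Ry+N$. It suffices to find $b'\in b+L$ and a PD matrix with

$$M^Hb'=a,\qquad MU\cap W=\{0\}. \tag{3}$$

Indeed, take $p=y+Mx$, so that $(x,y)$ is feasible in (2). Every feasible $(z,r)$ satisfies

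$$\langle b',r\rangle+\langle a,z\rangle=\langle b',p\rangle=0.$$

Both terms are nonnegative, so $z\in U$ and $r\in W$. Now $M(z-x)=y-r$, and (3) gives $(z,r)=(x,y)$. This point is not a solution.

*The real case.* Since $d\ge3$, there is $y'\in E\cap b^\perp$ with $y'\notin\mathbb Ry$ and $\langle x,y'\rangle>0$. Let $\Pi$ be the orthogonal projection onto $\{b,x\}^\perp$, and put

$$M=\frac{aa^T}{\langle a,b\rangle}+\frac{y'y'^T}{\langle x,y'\rangle}+\Pi.$$

This matrix is symmetric and PD. It sends $b$ to $a$ and $x$ to $y'$, and it fixes $L$ pointwise. Hence (3) holds with $b'=b$.

*The complex case.* If $d\ge4$, take $b'=b$. If $d=3$, then $a$ and $y$ are not both in $E_0$, so $b'\in b+L$ can be chosen with

$$ia\not\perp L\quad\text{or}\quad\langle ib',y\rangle\ne0. \tag{4}$$

Lemma 1 gives a PD matrix with $M^Hb'=a$. We are done unless $Mu\in W$ for some nonzero $u\in U$. Since $L\perp W$ and $M$ is PD, we have $ML\cap W=\{0\}$. Thus $U=\mathbb Ru+L$, and $Y=(ML+W)^\perp$ has dimension $d-1$.

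The subspace $Y$ is not contained in $\mathbb Cb'$. For $d\ge4$ this is clear. For $d=3$, the equality $Y=\mathbb Cb'$ would give $ib'\perp y$ and $ia=M^H(ib')\perp L$, contrary to (4).

Take a vector of $Y\setminus\mathbb Cb'$, and let $v$ be its component orthogonal to $\mathbb Cb'$. Then $v^Hb'=0$ and $v\notin ML+W$. For small $\varepsilon>0$, the matrix $M_\varepsilon=M+\varepsilon vu^H$ is PD and satisfies $M_\varepsilon^Hb'=a$. If $l_1,\dots,l_k$ is a basis of $L$, then $v,M_\varepsilon l_1,\dots,M_\varepsilon l_k$ are independent modulo $W$, by continuity from $\varepsilon=0$. Since $M_\varepsilon u\equiv\varepsilon|u|^2v$ modulo $W$, the matrix $M_\varepsilon$ satisfies (3). □

If $d=1$, then $J=K^*$. The next theorem therefore covers the remaining values of $d$.

THEOREM 3. (i) *If $d\le2$ and $J=K^*$, the pair is admissible for PSD matrices.*

(ii) *If $d=2$, the pair is admissible for PD matrices if and only if a nonzero vector of $K$ is orthogonal to a nonzero vector of $J$.*

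(iii) *If $V=\mathbb R^n$, $d=2$ and $J\ne K^*$, the pair is admissible for symmetric PSD matrices if and only if the condition in* (ii) *holds and $K$ is a ray.*

**Proof.** Let $M$ be PSD, and write $z_E$ for the component of $z$ in $E$. Put

$$Z=\{z\in L+E:\ Mz\perp L\},\qquad\Gamma=\{(z_E,(Mz)_E):\ z\in Z\}.$$

For $z\in Z$ we have $\langle z_E,(Mz)_E\rangle=\langle z,Mz\rangle\ge0$. By (F4),

$$L_0:=\{l\in L:Ml\in N\}=\{l\in L:M^Hl\in N\}.$$

The second description of $L_0$ gives $\dim Z=d+\dim L_0$. The first shows that $L_0$ is the kernel of the map $Z\to\Gamma$. Hence $\dim\Gamma=d$.

Let (2) be consistent, and let $(x_0,y_0)$ be the $E$-components of one feasible pair. The $E$-components of all feasible pairs form the set $\mathcal A\cap(K\times J)$, where

$$\mathcal A=\{(x_0+u,\,y_0-v):\ (u,v)\in\Gamma\}.$$

We need a point $(x,y)$ of this set with $x\perp y$.

(i) In dual bases, $K=J=\mathbb R^d_+$ and $\langle x,y\rangle=\sum x_ky_k$. The polyhedron $\mathcal A\cap\mathbb R^{2d}_+$ has a vertex, and at least $d$ coordinates vanish there. This settles $d=1$.

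For $d=2$, the vertex is a solution unless, after renumbering, $x_1,y_1>0$ and $x_2=y_2=0$. In that case $x_2,y_2$ are affine coordinates on $\mathcal A$. Giving them the values $s,t$ changes $x_1$ by $\alpha s+\beta t$ and $y_1$ by $\gamma s+\delta t$, where

$$(\alpha s+\beta t)(\gamma s+\delta t)+st\le0.$$

Taking $s=t=1$ shows that one of $\alpha,\beta,\gamma,\delta$ is negative. Increase the corresponding variable, keeping the other at zero, until $x_1$ or $y_1$ first vanishes. The point reached is a solution.

For (ii) and (iii), note that $\langle z,Mz\rangle=0$ now implies $Mz=0$. Hence $\Gamma$ is the graph of a linear map $D$ on $E$, with $\langle u,Du\rangle>0$ unless $Du=0$. If $M$ is PD, so is $D$. The equation of $\mathcal A$ is $y+Dx=p'$, for some $p'\in J+DK$. Let $e(\theta)$ be the unit vector of argument $\theta$ in the plane $E$, and denote sectors by intervals of arguments.

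*Sufficiency in* (ii) *and* (iii). We may assume that $e(0)\in K$ and $e(\pi/2)\in J$. Then

$$K=[0,\alpha],\qquad J=[\beta,\pi/2],\qquad\beta>-\pi/2,\qquad\alpha-\beta\le\pi/2.$$

If $DK=\{0\}$, take $x=0$. Otherwise, since $D$ is PD or $\alpha=0$,

$$DK=[\theta,\theta'],\qquad|\theta|<\pi/2,\qquad\theta'<\alpha+\pi/2,\qquad\theta'<\theta+\pi.$$

There is a solution if $p'$ lies in $J$, in $DK$, or in the sector $[\theta,\pi/2]$ spanned by $De(0)$ and $e(\pi/2)$. The union of these three sectors is $[\min(\beta,\theta),\max(\pi/2,\theta')]$. Its angle is less than $\pi$, so it is convex and contains $J+DK$.

*Necessity in* (ii) *and* (iii). Suppose that there are no orthogonal vectors as in (ii). Write $K=[0,\alpha]$ and $J=[\beta,\gamma]\subset(-\pi/2,\pi/2)$, and choose $\theta\in(\gamma,\pi/2)$. Lemma 1 gives a PD matrix, symmetric in the real case, with $Me(0)=e(\theta)$. Then $DK\subset[\theta,\theta+\pi)$.

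The problem with $p=p'=e(\gamma)+e(\theta)$ is consistent. A solution would have $x=0$ or $y=0$, so that $p'\in J\cup DK$. But the argument of $p'$ lies strictly between $\gamma$ and $\theta$.

Finally, in (iii), suppose that $K$ is spanned by a basis $g_1,g_2$ of $E$, with dual basis $f_1,f_2$. Since $J\neq K^*$, we may assume $f_2\notin J$. Take

$$M=(f_1-f_2)(f_1-f_2)^T,\qquad p=2f_1-f_2.$$

If $z_E=z_1g_1+z_2g_2$ and $t=z_1-z_2$, then $r=(2-t)f_1+(t-1)f_2$. The problem is consistent because $J\ne\{0\}$. Feasibility forces $1\le t\le2$, and hence $z_1>0$. A solution would therefore have $t=2$ and $r=f_2\notin J$, which is impossible. □

## 4. Pairs with $Q^*\subset P$.

Mirkil [7] and Klee [5] characterized polyhedrality by the closedness of projections and of local cones. We need a version for two nested cones. Its last assertion is a known criterion of this kind.

LEMMA 2. *Let $K$ be a closed convex cone and $B$ a convex cone. Suppose that $\operatorname{cl}(K+X)\subset B+X$ for every subspace $X$ spanned by a subset of $B$, including $X=\{0\}$. Then there is a polyhedral cone $C$ with $K\subset C\subset B$.*

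*In particular, $P$ is polyhedral if $P+\mathbb Rx$ is closed for every $x\in P$.*

**Proof.** We use induction on the codimension of $\operatorname{lin}K$. If $K$ is a subspace, take $C=K$. Otherwise let $\Sigma$ be the unit sphere of $(\operatorname{lin}K)^\perp$.

For $x\in K\cap\Sigma$, the cones $\operatorname{cl}(K+\mathbb Rx)$ and $B+\mathbb Rx$ satisfy the hypothesis, so a polyhedral cone $C_x$ lies between them. Adjusting its generators by multiples of $x$, write $C_x=C'_x+\mathbb Rx$, where $C'_x\subset B$ is polyhedral and contains $x$. Since $C'_x$ is polyhedral, it agrees with $C_x$ on an open neighbourhood $U_x$ of $x$.

Finitely many $U_x$ cover $K\cap\Sigma$. The rest of $\Sigma$ is compact and disjoint from $K$, so it is disjoint from some polyhedral cone $C_0\supset K$. Let $C$ be the intersection of $C_0$ with these finitely many $C_x$. Then $C\supset K$ and $C\cap\Sigma\subset B$. Hence $C=\operatorname{lin}K+\mathbb R_+(C\cap\Sigma)\subset B$.

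For the last assertion take $K=B=P$. If $X$ is spanned by $x_1,\dots,x_k\in P$, then $P+X=P+\mathbb R(x_1+\dots+x_k)$. □

The next lemma uses projections as test matrices. The idea of combining them with Mirkil's theorem follows [3].

LEMMA 3. *Let $Q^*\subset P$, and let the pair be admissible for Hermitian PSD matrices. Then $\operatorname{cl}(Q^*+X)\subset P+X$ for every subspace $X$ if $V=\mathbb R^n$, and for every complex subspace $X$ if $V=\mathbb C^n$.*

**Proof.** Let $u\in\operatorname{cl}(Q^*+X)$, let $M$ be the orthogonal projection onto $X^\perp$, and put $q=-Mu$. The polar of $MP$ in $X^\perp$ is $P^*\cap X^\perp\subset Q$. By (F3), the convex set $(P^*\cap X^\perp)-MP$ is dense in $X^\perp$, and hence equal to it. So the problem is consistent.

Let $z$ be a solution. Then $w=M(z-u)$ lies in $Q\cap X^\perp=(Q^*+X)^*$, and

$$|w|^2=\langle z-u,w\rangle=-\langle u,w\rangle\le0.$$

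Thus $u\in z+X$. □

THEOREM 4. *Let $Q^*\subset P$.*

(i) *The pair is admissible for PD matrices.*

(ii) *If a subspace lies between $Q^*$ and $P$, the pair is admissible for PSD matrices.*

(iii) *In $\mathbb R^n$, the pair is admissible for symmetric PSD matrices if and only if a polyhedral cone lies between $Q^*$ and $P$.*

**Proof.** If $Q^*\subset C\subset P$, then a solution over $(C,C^*)$ is a solution over $(P,Q)$. So (i) follows from (F2).

(ii) Let $S$ be the subspace and $z_0$ a feasible point. If $q\in S^\perp+MS$, there is a solution over $(S,S^\perp)$. Otherwise there is $s\in S$ with $M^Hs\in S^\perp$ and $\langle q,s\rangle\ne0$. By (F4), $Ms\in S^\perp\subset Q$. The whole line $z_0+\mathbb Rs$ is then feasible, and $\varphi$ is affine and nonconstant on it.

(iii) Necessity follows from Lemmas 2 and 3. Conversely, let $C$ be the polyhedral cone and $z_0$ a feasible point. By (F1), we may assume that the problem over $(C,C^*)$ is inconsistent. Farkas' lemma then gives $x\in C$ with $-Mx\in C^*$ and $\langle q,x\rangle<0$. It follows that $Mx=0$, and $\varphi\to-\infty$ along the feasible ray $z_0+\mathbb R_+x$. The feasible set is convex, so it remains to find a feasible point with $\varphi\ge0$.

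If some $z'\in P$ has $0\ne Mz'\in Q$, then $z_0+tz'$ is such a point for large $t$. Suppose that there is no such $z'$. Put $G=M^{1/2}$ and

$$K=\operatorname{cl}(GQ^*)\subset GC\subset GP.$$

For $z\in P$, use (F3) to write $-Gz=k-v$ with $k\in K$ and $v\in K^*$. Then $v=k+Gz=Gz'$ for some $z'\in P$, and $v\in K^*$ means that $Mz'\in Q$. Hence $Mz'=0$ and $v=0$.

We have shown that $-GP\subset K\subset GP$. So $GP=K$ is a subspace, and its dense convex subset $GQ^*$ equals it. Choose $b\in Q^*$ with $Gb=Gz_0$. Then $b$ is feasible, and $\varphi(b)=\langle b,q+Mz_0\rangle\ge0$. □

## 5. Polar pairs in complex space.

In this section $V=\mathbb C^n$, and "admissible" means admissible for PSD matrices. If $(P,P^*)$ is admissible, Lemma 3 shows that $P+X$ is closed for every complex subspace $X$. Lemma 2, however, requires real lines. The next lemma compares the two situations.

LEMMA 4. *Let $(P,P^*)$ be admissible. Let $x\in P$, $A=P+\mathbb Rx$, $u\in\operatorname{cl}A\setminus A$ and $Y=A^*\cap u^\perp$. Then $u\in P+\mathbb Cx$ and $Y\perp\mathbb Cx$.*

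**Proof.** The first assertion holds because $P+\mathbb Cx$ is closed. Let $y\in Y$, let $M$ be the orthogonal projection onto $(\mathbb Cx)^\perp$, and put $q=y-Mu$. Every point of $P\cap(u+\mathbb Cx)$ is feasible, so there is a solution $z$. Then $w=y+M(z-u)$ lies in $P^*\cap x^\perp=A^*$, and

$$|M(z-u)|^2=\langle z-u,w-y\rangle=-\langle z,y\rangle-\langle u,w\rangle\le0.$$

Hence $z=u+\lambda x$ and $\langle z,y\rangle=0$. Since $u\notin A$, the number $\lambda$ is not real. Therefore $\langle ix,y\rangle=0$. □

THEOREM 5. *Let $(P,P^*)$ be admissible. Then $P$ is polyhedral if either*

(i) *$P$ has finitely many facets (possibly none), or*

(ii) *$(P^*,P)$ is also admissible.*

**Proof.** (i) Let $S=\operatorname{span}P$. Call a hyperplane $S_0$ of $S$ *tangent* if it is the only supporting hyperplane in $S$ at some point of $P$. The cone $P$ is the intersection of its tangent half-spaces in $S$ [11, Theorem 18.8]. It suffices to show that at most one tangent hyperplane fails to meet $P$ in a facet.

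Let $S_0$ be such a hyperplane, put $G=P\cap S_0$, and take $x$ in the relative interior of $G$. Every hyperplane supporting $P$ at $x$ contains $G$, and so equals $S_0$. Thus, for $A=P+\mathbb Rx$, the closure of $A$ is a half-space bounded by $S_0$, while $A\cap S_0=\operatorname{span}G\ne S_0$.

Lemma 4 applies to every $u\in S_0\setminus\operatorname{span}G$, with $Y=A^*$. It gives $ix\in S_0$ and $u\in G+\mathbb Cx$. Letting $x$ and $u$ vary, we get $S_0=\operatorname{span}G+i\operatorname{span}G$. So $S_0$ is a complex subspace of real codimension one in $S$, and this forces $S_0=S\cap iS$.

(ii) Suppose that $P$ is not polyhedral. By Lemma 2, there are $x,A,u,Y$ as in Lemma 4. Choose $j=\pm i$ and $s>0$ with $u'=u+sjx\in A$. Since $A$ is a convex cone not containing $u$,

$$-jx\notin A,\qquad\text{and}\qquad u+tjx\in A\ \Rightarrow\ t>0. \tag{5}$$

The first relation gives $jx\in(P\cap\mathbb Cx)^*$. This polar equals $P^*+(\mathbb Cx)^\perp$, the sum being closed because $(P^*,P)$ is admissible. Hence there is $w_0\in A^*$ with $\langle jx,w_0\rangle>0$.

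We next find $y\in Y$ and $z_0\in A\cap y^\perp$ with

$$\langle jy,z_0-u\rangle<0. \tag{6}$$

If some $y\in Y$ has $\langle jy,u\rangle\ne0$, then $z_0=0$ or $z_0=2u'$ will do. Otherwise $Y\perp\mathbb Cu$, and $Y$ is the polar of the closed cone $B=P+\mathbb Cx+\mathbb Cu$. Since $u$ is on the relative boundary of $A$, the cone $Y$ is not a subspace, and neither is $B$.

As $(1-j)^4=-4$, there is $p\in B$ with $(1-j)p\notin B$. By (F3), $(1-j)p=z-y$, where $z\in B$, $0\ne y\in Y$ and $z\perp y$. Multiplying by $1+j$ gives

$$0\le2\langle y,p\rangle=-\langle jy,z\rangle-|y|^2.$$

Subtracting a suitable element of $\mathbb Cx+\mathbb Cu$ from $z$, we obtain $z_0\in P\cap y^\perp$ satisfying (6).

Now put $e=sjx+\varepsilon(z_0-u')$. For small $\varepsilon>0$,

$$u+e\in A,\qquad\langle y,e\rangle=0,\qquad\langle jy,e\rangle<0,\qquad\langle w_0,e\rangle>0.$$

Let $w_1$ be the positive multiple of $w_0$ with $\langle jx,w_1\rangle=-\langle jy,e\rangle$. Let $T$ be skew-Hermitian with $Tx=y$, and let $\Pi$ be the orthogonal projection onto $(\mathbb Cx)^\perp$. Then

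$$w_1-Te\perp\mathbb Cx,\qquad\langle\Pi e,w_1-Te\rangle=\langle e,w_1\rangle>0.$$

By Lemma 1, some PD operator $M_0$ on $(\mathbb Cx)^\perp$ sends $\Pi e$ to $w_1-Te$. The matrix $M=T+M_0\Pi$ is PSD, with $Mx=y$ and $Me=w_1$. Its quadratic form vanishes only on $\mathbb Cx$.

Take $q=-Mu$. The point $u+e+tx$ is feasible for large $t$, so there is a solution $z$. Put $w=M(z-u)$. By (F4), $\langle w,x\rangle=-\langle z,y\rangle\le0$, so $w\in A^*$. Consequently

$$\langle z-u,M(z-u)\rangle=-\langle u,w\rangle\le0.$$

Thus $\langle u,w\rangle=0$, $z=u+(r+tj)x$ and $w=(r+tj)y$, with $r,t$ real. By (5), $t>0$. Then (6) gives

$$0\le\langle w,z_0\rangle=\langle w,z_0-u\rangle=t\langle jy,z_0-u\rangle<0,$$

a contradiction. □

The additional hypothesis in Theorem 5 cannot be omitted.

THEOREM 6. *For every $n\ge2$ there is a non-polyhedral closed convex cone $P\subset\mathbb C^n$ such that $(P,P^*)$ is admissible.*

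**Proof.** It is enough to treat $n=2$, since a problem over $P\times\{0\}$ and its polar involves only the leading block of $M$. Let $P$ be generated by

$$x_0=(1,0),\qquad(1+it^2,\ \pm it),\qquad(1-it,\ t^2)\qquad(t=1,\tfrac12,\tfrac13,\dots).$$

The generators form a compact subset of $\{\operatorname{Re}z_1=1\}$, so $P$ is closed. Put $y_0=(0,1)$. The face $G=P\cap y_0^\perp$ has infinitely many extreme rays, so $P$ is not polyhedral.

A real functional vanishing at $x_0$ has the form $\alpha\operatorname{Im}z_1+\beta\operatorname{Im}z_2+\gamma\operatorname{Re}z_2$. Nonnegativity on $G$ forces $\beta=0$ and $\alpha\ge0$. Nonnegativity on $P$ also forces $\alpha=0$ and $\gamma\ge0$. From this, and from the second coordinates of the generators,

$$P^*\cap x_0^\perp=\mathbb R_+y_0,\qquad P+\mathbb Cx_0=\{z:\operatorname{Re}z_2\ge0\}=:B. \tag{7}$$

We claim that $A=P+\mathbb Rx$ is polyhedral for every $x\in P\setminus\mathbb R_+x_0$. Let $A_m$ be generated by $-x$, $x_0$ and the generators with $t\ge1/m$. These cones increase to $A$.

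If $x\notin G$, then (7) shows that $x_0$ is interior to $A$, and hence to some $A_m$. If $x\in G$, then $\operatorname{Im}x_1>0$, and the computation above shows that $x_0$ is interior to $G+\mathbb Rx$ relative to $y_0^\perp$. Some $A_m$ then contains a neighbourhood of $x_0$ in $y_0^\perp$, as well as $(1-i,1)$.

In both cases some $A_m$ contains a neighbourhood of $x_0$ in $B$. It therefore contains all but finitely many generators, and the claim follows.

Now let $M$ be PSD. Suppose that the problem has a feasible point $z_0$, with $w_0=q+Mz_0$, but no solution. By (F2), the problem with matrix $M+\varepsilon I$ has a solution $z_\varepsilon$ for each $\varepsilon>0$. A cluster point as $\varepsilon\to0$ would solve the original problem, so $|z_\varepsilon|\to\infty$. Let $x$ be a cluster point of $z_\varepsilon/|z_\varepsilon|$. From feasibility and $\langle z_\varepsilon,q\rangle\le-\langle z_\varepsilon,Mz_\varepsilon\rangle\le0$ we get

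$$x\in P,\qquad y:=Mx\in P^*,\qquad\langle x,y\rangle=0,\qquad\langle q,x\rangle\le0.$$

By (F4), $\langle q,x\rangle=\langle w_0,x\rangle+\langle z_0,y\rangle$. So all three of these numbers vanish.

Suppose that $x\notin\mathbb R_+x_0$. Then $z_0$ is feasible over the polyhedral pair $(A,A^*)$, which has a solution $z$ by (F1). By (F4), $z+tx$ solves the original problem for large $t$.

Suppose that $x=x_0$. By (7), both $w_0$ and $y$ lie in $\mathbb R_+y_0$. If $y\ne0$, then $z_0\perp y_0$, and $z_0$ is itself a solution. If $y=0$, then $M$, being complex linear, vanishes on $\mathbb Cx_0$. The point $z_0$ is feasible over $(B,B^*)$, so that problem has a solution. Adding a suitable element of $\mathbb Cx_0$ moves it into $P$ without changing $q+Mz$ or $\varphi$.

Every case contradicts the assumption that there is no solution. □

Notice that, by Theorem 5, the reversed pair $(P^*,P)$ is not admissible for this cone.

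## 6. Classification of the admissible pairs.

THEOREM 7. *Let $P$ and $Q$ be closed convex cones in $V$. Each of* (a)–(d) *implies that $(P,Q)$ is admissible for PSD matrices.*

*Conversely, a pair admissible for PSD matrices satisfies* (a), (b), (d) *or $Q=P^*$. In the last case $P$ is polyhedral, provided that $V=\mathbb R^n$, or $P$ has finitely many facets, or $(Q,P)$ is also admissible.*

**Proof.** Under (a), every feasible point is a solution. Type (b) is covered by Theorem 4(ii), and type (c) by (F1). A pair of type (d) satisfies (a) or is covered by Theorem 3(i).

Conversely, skew-Hermitian matrices are PSD, so Theorem 1(ii) applies. If $Q=-P^*$ and (a) fails, Theorem 2 gives (d), since then $d=\dim P-\dim\operatorname{lin}P$. If $Q=P^*$, apply Theorem 4(iii) in $\mathbb R^n$ and Theorem 5 in $\mathbb C^n$. □

The list (a)–(d) is symmetric in $P$ and $Q$, which gives the two-sided statement of the introduction. Semialgebraic cones have finitely many facets, so the list is complete for them in $\mathbb C^n$.

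For the two smaller classes of matrices one more type occurs:

(e) $Q\subset-P^*$, the subspace $\operatorname{lin}P+\operatorname{lin}Q$ has codimension two, and some vector of $P\setminus\operatorname{lin}P$ is orthogonal to some vector of $Q\setminus\operatorname{lin}Q$.

THEOREM 8. *Let $P$ and $Q$ be closed convex cones.*

(i) *In $\mathbb R^n$ or $\mathbb C^n$, the pair is admissible for PD matrices if and only if $Q^*\subset P$ or one of* (a), (d), (e) *holds.*

(ii) *In $\mathbb R^n$, the pair is admissible for symmetric PSD matrices if and only if $Q^*\subset C\subset P$ for some polyhedral cone $C$, or* (a) *or* (d) *holds, or* (e) *holds with $\dim P=\dim\operatorname{lin}P+1$.*

**Proof.** Pairs of type (a) are admissible for every class. By Theorem 1(i), any other admissible pair falls under Section 3 or Section 4. Now apply Theorems 2, 3 and 4. □

For example, let $P=\mathbb R^2_+$, and let $Q$ be a closed sector of angle less than $\pi$ that properly contains $\mathbb R^2_+$. This pair is admissible for PD matrices and for symmetric PSD matrices. It is not admissible for all PSD matrices, however slightly $Q$ exceeds $P^*$.

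Two questions are not settled here. We have not described all the cones with infinitely many facets that behave as in Theorem 6. Nor have we classified the pairs for complex Hermitian PSD matrices. The pair $P=Q=\mathbb R_+\subset\mathbb C$ shows that this list differs from the one in Theorem 8(ii).
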